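\documentclass[a4paper,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Kawahara equation with an integral condition]{Local control of the Kawahara equation with an integral overdetermination condition: a proof by one contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Capistrano--Filho and de Sousa proved that a weighted spatial integral of the solution of the Kawahara equation on a bounded interval can be prescribed at all times by one scalar control, acting at the boundary or internally. Their theorems assume compatible data, a nondegenerate admissible weight, and either a short time interval or small data. We give a shorter proof of both theorems. The control is written as an explicit function of the state, and the resulting equation is solved by a single contraction. One inequality gives existence for short times, existence for small data, and uniqueness among solutions of any size. The only result on the equation that we quote is the well-posedness of the linear direct problem, which the original proof also quotes.
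\end{abstract}

\maketitle

\section{Introduction}

\subsection{Setting of the problem}
When the third order dispersion of long water waves is weak, a fifth order term has to be kept in the Korteweg--de Vries (KdV) equation. This leads to the model of Kawahara \cite{Ka}. We consider it in the rectangle $Q_T=(0,T)\times(0,L)$, for real-valued functions:
\begin{equation}\label{sys}
\begin{cases}
u_t+u_x+u_{xxx}-u_{xxxxx}+uu_x=f&\text{in }Q_T,\\
u(t,0)=h_1(t),\quad u(t,L)=h_2(t),\quad u_x(t,0)=h_3(t)&\text{in }(0,T),\\
u_x(t,L)=h_4(t),\quad u_{xx}(t,L)=h(t)&\text{in }(0,T),\\
u(0,x)=u_0(x)&\text{in }(0,L).
\end{cases}
\end{equation}
Given a weight $\omega$ and a target $\varphi$, the solution is required to satisfy the \emph{integral overdetermination condition}
\begin{equation}\label{IO}
\int_0^L u(t,x)\omega(x)\,dx=\varphi(t),\qquad t\in[0,T].
\end{equation}
One function of time is left free for this purpose. Two choices were studied in \cite{CS}.

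\medskip
\noindent\textbf{Problem $\mathcal A$.} All other data being given, find $h$ such that \eqref{IO} holds.

\medskip
\noindent\textbf{Problem $\mathcal B$.} Let $f(t,x)=f_0(t)g(t,x)$. All other data being given, including $g$, find $f_0$ such that \eqref{IO} holds.
\medskip

Both problems were solved in \cite{CS} for short times and for small data. The purpose of this note is to prove the same theorems more simply.

\subsection{Bibliographical comments}
We mention only the works closest to ours. Numbered statements of \cite{CS} and \cite{BF1} refer to the arXiv versions.

\subsubsection{Well-posedness results}
The direct problem \eqref{sys} and its linearization were studied by Zhao and Zhang \cite{ZZ}. Balashov and Faminskii \cite{BF1} treat systems of any odd order, and we use their weak formulation.

\subsubsection{Controllability results}
Conditions such as \eqref{IO} come from the theory of inverse problems \cite{POV}. Faminskii \cite{F1} solved the analogues of Problems $\mathcal A$ and $\mathcal B$ for the KdV equation, and Capistrano--Filho and de Sousa \cite{CS} then treated \eqref{sys}. Later papers consider unbounded domains \cite{CSG}, more general nonlinearities \cite{Ma,BF3}, and equations and systems of odd order \cite{F2,BF1,BF2}.

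The proof in \cite{CS} has two levels, as do the later proofs in \cite{CSG,BF3}. The linear control problem is solved first, by a contraction in the space of controls, and Banach's inverse mapping theorem shows that its solution operator is bounded. That operator is then inserted into a second contraction, in the space of states.

\subsection{Notations and main results}
We use the following notation.
\begin{itemize}
\item[i.] The norm and the inner product of $L^2(0,L)$ are $\|\cdot\|$ and $(\cdot,\cdot)$.
\item[ii.] The space $X(Q_T)=C([0,T];L^2(0,L))\cap L^2(0,T;H^2(0,L))$ has the norm
\[
\|v\|_{X(Q_T)}=\max_{0\le t\le T}\|v(t)\|+\|v_{xx}\|_{L^2(Q_T)}.
\]
\item[iii.] We write $\widetilde h=(h_1,h_2,h_3,h_4)$ and $\mathcal H=H^{2/5}(0,T)^2\times H^{1/5}(0,T)^2$. Here $H^s(0,T)$ is the space of restrictions of functions in $H^s(\mathbb R)$, with the quotient norm.
\item[iv.] The set of admissible weights is $\mathcal J=\{\omega\in H^5(0,L)\cap H^2_0(0,L):\omega''(0)=0\}$.
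\end{itemize}
Solutions are defined in Section \ref{sec2}. At $t=0$, condition \eqref{IO} forces
\begin{equation}\label{comp}
(u_0,\omega)=\varphi(0).
\end{equation}
The first theorem, which is \cite[Theorem 1.1]{CS}, answers Problem $\mathcal A$.

\begin{theorem}\label{thmA}
Let $p\in[2,\infty]$ and let $\omega\in\mathcal J$ with $\omega''(L)\ne0$. Let $u_0\in L^2(0,L)$, $f\in L^p(0,T;L^2(0,L))$, $\widetilde h\in\mathcal H\cap L^p(0,T)^4$ and $\varphi\in W^{1,p}(0,T)$. Assume \eqref{comp} and put
\[
c_0=\|u_0\|+\|f\|_{L^2(Q_T)}+\|\widetilde h\|_{\mathcal H}+\|\varphi'\|_{L^2(0,T)}.
\]
\begin{itemize}
\item[1.] For every $\delta>0$ there is $T_0=T_0(\delta,L,\omega)>0$ such that, if $c_0\le\delta$ and $T\le T_0$, exactly one pair $(h,u)\in L^p(0,T)\times X(Q_T)$ satisfies \eqref{sys} and \eqref{IO}.
\item[2.] For every $T>0$ there is $\gamma=\gamma(T,L,\omega)>0$ such that the same conclusion holds if $c_0\le\gamma$.
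\end{itemize}
\end{theorem}

The second, which is \cite[Theorem 1.2]{CS}, answers Problem $\mathcal B$.

\begin{theorem}\label{thmB}
Let $p\in[1,\infty]$ and $\omega\in\mathcal J$. Let $u_0\in L^2(0,L)$, $h\in L^{\max\{2,p\}}(0,T)$, $\widetilde h\in\mathcal H\cap L^p(0,T)^4$, $\varphi\in W^{1,p}(0,T)$ and $g\in C([0,T];L^2(0,L))$. Assume \eqref{comp} and that, for some constants $g_0,g_*>0$,
\[
|(g(t),\omega)|\ge g_0,\qquad \|g(t)\|\le g_*,\qquad t\in[0,T].
\]
Put $c_0=\|u_0\|+\|h\|_{L^2(0,T)}+\|\widetilde h\|_{\mathcal H}+\|\varphi'\|_{L^1(0,T)}$.
\begin{itemize}
\item[1.] For every $\delta>0$ there is $T_0=T_0(\delta,L,\omega,g_*/g_0)>0$ such that, if $c_0\le\delta$ and $T\le T_0$, exactly one pair $(f_0,u)\in L^p(0,T)\times X(Q_T)$ satisfies \eqref{sys}, with $f=f_0g$, and \eqref{IO}.
\item[2.] For every $T>0$ there is $\gamma=\gamma(T,L,\omega,g_*/g_0)>0$ such that the same conclusion holds if $c_0\le\gamma$.
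\end{itemize}
\end{theorem}

The statements in \cite{CS} print the hypothesis on the target as $\varphi\in L^p(0,T)$, although $c_0$ involves $\varphi'$ and the proofs there assume $\varphi\in W^{1,p}(0,T)$. We have written the latter. Nothing is lost: by Lemma \ref{moment}, no control in $L^p(0,T)$ exists otherwise.

\subsection{Idea of the proof and further comments}

\subsubsection{Idea of the proof}
Differentiating \eqref{IO} along the \emph{nonlinear} equation gives the control at time $t$ as an explicit function of the data and of $u(t)$. We substitute this function into \eqref{sys} and obtain an equation $u=\Theta u$ for the state alone.

The map $\Theta$ takes values in $X(Q_T)$, but on bounded sets it is Lipschitz with respect to the weaker norm of $L^2(0,T;H^1(0,L))$. By interpolation, a weight $e^{-\lambda t}$ turns this gain into a factor $\lambda^{-1/4}$, for the term $uu_x$ as well as for the control. So on a ball of \emph{any} radius, $\Theta$ halves weighted distances once $\lambda$ is large. Uniqueness follows at once, and smallness is needed only to find an invariant ball.

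\subsubsection{Further comments}
\begin{itemize}
\item The first level of the proof in \cite{CS} disappears. We need no linear control problem, energy inequality or inverse mapping theorem, and no study of how the norm of an inverse operator depends on $T$. There is also no separate uniqueness argument.
\item The exponent $p$ enters no estimate. The control is an explicit combination of the data plus a continuous function, so its integrability is read off at the end. For the same reason it is continuous when $\varphi'$ and the other time-dependent data are, which is the convention used in \cite{CS} for $p=\infty$.
\item Theorem \ref{thmB} omits the hypothesis $\omega''(L)\neq0$ of \cite{CS} and asserts uniqueness in both cases. For $p=1$ this form is contained in \cite[Theorem 1.5]{BF1}.
\item The tools are not new. Lemma \ref{moment} is the nonlinear form of the identity in \cite[Lemma 3.1]{CS} and \cite[Lemma 2.4]{BF1}, and is proved in the same way. Eliminating an unknown by differentiating the measurement is classical \cite{POV}. Exponentially weighted norms go back to Bielecki \cite{Bi}, and are used for the linear control problem in \cite{CS,CSG,BF3}. Elimination and a weighted norm were recently combined in \cite{Sub}, for a subdiffusion equation with a globally Lipschitz nonlinearity. Our contribution is the observation that, by interpolation, this combination handles \eqref{sys} in one step, despite the boundary control and the derivative in the quadratic term.
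\end{itemize}

\subsection{Outline of the work}
Section \ref{sec2} recalls the linear direct problem. Section \ref{sec3} contains the two lemmas of the proof. Theorems \ref{thmA} and \ref{thmB} are deduced in Sections \ref{sec4} and \ref{sec5}.

\section{The linear equation: a review of well-posedness}\label{sec2}

By the \emph{linear problem} we mean \eqref{sys} without the term $uu_x$. A solution of it is a function $u\in X(Q_T)$ that takes the initial value $u_0$ and the boundary values $h_1,\dots,h_4$, and satisfies
\begin{equation}\label{weak}
\iint_{Q_T}\big[u\phi_t-u_x\phi+u_{xx}(\phi_x-\phi_{xxx})+f\phi\big]\,dx\,dt+(u_0,\phi(0))+\int_0^Th(t)\phi_{xx}(t,L)\,dt=0
\end{equation}
for all $\phi\in L^2(0,T;H^3\cap H^2_0(0,L))$ with $\phi_t\in L^2(Q_T)$, $\phi(T,\cdot)=0$ and $\phi_{xx}(\cdot,0)=0$.

The following result is \cite[Lemma 3.1]{ZZ}. In the formulation \eqref{weak} it is a special case of \cite[Theorem 2.3]{BF1}. It involves neither $\omega$ nor \eqref{IO}.

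\begin{theorem}\label{linear}
Let $T>0$, $u_0\in L^2(0,L)$, $h\in L^2(0,T)$, $f\in L^1(0,T;L^2(0,L))$ and $\widetilde h\in\mathcal H$. The linear problem has a unique solution $S(u_0,h,f,\widetilde h)\in X(Q_T)$, and $S$ is a bounded linear operator from the product of these four spaces to $X(Q_T)$.
\end{theorem}

These solutions are the mild solutions used in \cite{CS}, since the two notions agree on the dense set of smooth compactly supported data.

From now on $0<t\le T\le T_*$, where $T_*$ is a fixed upper bound. Constants may depend on $L$ and $T_*$, but not on $t$ or $T$. Extending test functions by zero shows that a solution in $Q_T$ restricts to a solution in $Q_t$. By uniqueness, this restriction depends only on the data up to time $t$. We may therefore replace $h$ and $f$ by zero on $(t,T_*)$, extend $\widetilde h$ to $(0,T_*)$ without increasing its norm, and apply Theorem \ref{linear} in $Q_{T_*}$. This gives
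\begin{equation}\label{lin}
\|S(u_0,h,f,\widetilde h)\|_{X(Q_t)}\le C\big(\|u_0\|+\|h\|_{L^2(0,t)}+\|f\|_{L^1(0,t;L^2)}+\|\widetilde h\|_{\mathcal H}\big).
\end{equation}

We also use two elementary inequalities on $(0,L)$:
\begin{equation}\label{elem}
\|(vw)_x\|\le C\|v\|_{H^1}\|w\|_{H^1},\qquad \|v\|_{H^1}^2\le C\|v\|\big(\|v\|+\|v_{xx}\|\big).
\end{equation}
Integrating the second one in time and applying the Cauchy--Schwarz inequality, we get
\begin{equation}\label{interp}
\|v\|_{L^2(0,t;H^1)}^2\le C\|v\|_{L^2(Q_t)}\|v\|_{X(Q_t)}\le C'\|v\|_{X(Q_t)}^2 .
\end{equation}
In particular $uu_x\in L^1(0,T;L^2(0,L))$ for every $u\in X(Q_T)$. As usual, $u\in X(Q_T)$ is called a \emph{solution of \eqref{sys}} if
\begin{equation}\label{sol}
u=S(u_0,h,f-uu_x,\widetilde h).
\end{equation}

\section{Auxiliary results}\label{sec3}

Fix $\omega\in\mathcal J$. For $v\in L^2(0,L)$ and $\widetilde h\in\mathcal H$ define the number $k(v)$ and the function $b\in L^2(0,T)$ by
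\begin{align*}
k(v)&=\int_0^L\Big[v\,(\omega'+\omega'''-\omega^{(5)})+\tfrac12v^2\omega'\Big]dx,\\
b&=-\omega^{(4)}(0)h_1+\big(\omega^{(4)}(L)-\omega''(L)\big)h_2+\omega'''(0)h_3-\omega'''(L)h_4 .
\end{align*}
Then $\|b\|_{L^2(0,T)}\le C\|\widetilde h\|_{\mathcal H}$ and, because $\omega'$ is bounded,
\begin{equation}\label{k}
|k(v)-k(w)|\le C\big(1+\|v\|+\|w\|\big)\|v-w\|,
\end{equation}
with constants depending on $\omega$. For $u\in X(Q_T)$ we write $k(u)$ for the function $t\mapsto k(u(t))$. It is continuous on $[0,T]$ by \eqref{k}.

The first lemma computes the derivative of the left-hand side of \eqref{IO}.

\begin{lemma}\label{moment}
Let $u\in X(Q_T)$ solve \eqref{sys}, with data as in Theorem \ref{linear}. Then $q(t)=(u(t),\omega)$ belongs to $W^{1,1}(0,T)$, and
\begin{equation}\label{q}
q'=\omega''(L)h+(f,\omega)+b+k(u).
\end{equation}
\end{lemma}

\begin{proof}
In \eqref{weak}, with $f-uu_x$ in place of $f$, take $\phi=\psi(t)\omega(x)$ with $\psi\in C_0^\infty(0,T)$. Writing $\eta=\omega'-\omega'''$, we obtain in the sense of distributions
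\[
q'=\omega''(L)h+(f,\omega)-(u_x+uu_x,\omega)+(u_{xx},\eta).
\]
For almost every $t$ we have $u(t)\in H^2(0,L)$, and integration by parts gives
\[
-(u_x+uu_x,\omega)=(u+\tfrac12u^2,\omega'),\qquad
(u_{xx},\eta)=\big[u_x\eta-u\eta'\big]_0^L+(u,\eta'').
\]
The bracket equals $b$, because $\omega'(0)=\omega'(L)=\omega''(0)=0$. This proves \eqref{q}, whose right-hand side is integrable.
\end{proof}

The second lemma solves the equation that remains once the control has been eliminated. The parameter $\beta$ will serve for Problem $\mathcal A$, and $G$ for Problem $\mathcal B$.

\begin{lemma}\label{fixed}
For every $m>0$ there is $K=K(L,\omega,T_*,m)>0$ with the following property. Let $T\le T_*$ and $z\in X(Q_T)$, and let $\beta\in\mathbb R$ and $G\in C([0,T];L^2(0,L))$ satisfy $|\beta|+\max_t\|G(t)\|\le m$. Then the equation
\begin{equation}\label{loop}
u=z-S\big(0,\ \beta k(u),\ k(u)G+uu_x,\ 0\big)
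\end{equation}
has at most one solution in $X(Q_T)$. It has a solution if, for some $R>0$,
\begin{equation}\label{small}
2e^{K(1+R)^4T}\,\|z\|_{X(Q_T)}\le R .
\end{equation}
\end{lemma}

\begin{proof}
Denote the right-hand side of \eqref{loop} by $\Theta u$. Then $\Theta$ maps $X(Q_T)$ into itself, and $\Theta0=z$. For $\lambda>0$ we use the equivalent norm
\[
N_\lambda(v)=\sup_{0<t\le T}e^{-\lambda t}\|v\|_{X(Q_t)},\qquad\text{which satisfies}\quad N_\lambda(v)\le\|v\|_{X(Q_T)}\le e^{\lambda T}N_\lambda(v).
\]
Let $R>0$, let $v$ and $w$ have norm at most $R$ in $X(Q_T)$, and put $d=v-w$. Then $vv_x-ww_x=\frac12((v+w)d)_x$. By \eqref{lin}, \eqref{k}, \eqref{elem} and the Cauchy--Schwarz inequality in time,
\begin{align*}
\|\Theta v-\Theta w\|_{X(Q_t)}
&\le C(1+R)\|d\|_{L^2(Q_t)}+C\|v+w\|_{L^2(0,t;H^1)}\|d\|_{L^2(0,t;H^1)}\\
&\le C(1+R)\|d\|_{L^2(0,t;H^1)},
\end{align*}
where the last step applies \eqref{interp} to $v+w$. Since $\|d(s)\|\le e^{\lambda s}N_\lambda(d)$, the first inequality in \eqref{interp} gives
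\[
\|d\|_{L^2(0,t;H^1)}^2\le C\Big(\int_0^te^{2\lambda s}\,ds\Big)^{1/2}e^{\lambda t}N_\lambda(d)^2\le C\lambda^{-1/2}e^{2\lambda t}N_\lambda(d)^2 .
\]
Hence $N_\lambda(\Theta v-\Theta w)\le C_1(1+R)\lambda^{-1/4}N_\lambda(d)$, with $C_1=C_1(L,\omega,T_*,m)$. Choose $K=(2C_1)^4$ and $\lambda=K(1+R)^4$. Then
\begin{equation}\label{half}
N_\lambda(\Theta v-\Theta w)\le\tfrac12N_\lambda(v-w)\qquad\text{whenever}\quad\|v\|_{X(Q_T)},\ \|w\|_{X(Q_T)}\le R .
\end{equation}
Here $R$ is arbitrary, so any two solutions of \eqref{loop} coincide.

Now let $R$ satisfy \eqref{small}, and consider the closed ball $B=\{v:N_\lambda(v)\le2\|z\|_{X(Q_T)}\}$. Its elements have norm at most $R$ in $X(Q_T)$, so \eqref{half} holds on $B$. Taking $w=0$ gives
\[
N_\lambda(\Theta v)\le N_\lambda(z)+\tfrac12N_\lambda(v)\le2\|z\|_{X(Q_T)},\qquad v\in B.
\]
Thus $\Theta$ is a contraction of $B$ into itself, and it has a fixed point.
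\end{proof}

\begin{remark}
For $\beta=0$, $G=0$ and $z=S(u_0,h,f,\widetilde h)$, equation \eqref{loop} is \eqref{sol}. So for each choice of the control, \eqref{sys} has at most one solution in $X(Q_T)$.
\end{remark}

\section{Boundary control}\label{sec4}

\begin{proof}[Proof of Theorem \ref{thmA}]
Put
\[
\beta=\frac1{\omega''(L)},\qquad G=0,\qquad a=\varphi'-b-(f,\omega),\qquad z=S(u_0,\beta a,f,\widetilde h).
\]
Then $a\in L^p(0,T)$ and $\|a\|_{L^2(0,T)}\le Cc_0$. By \eqref{lin}, there is $M=M(L,\omega,T_*)>0$ such that $\|z\|_{X(Q_T)}\le Mc_0$.

Suppose that $u$ solves \eqref{sys} for some $h\in L^2(0,T)$. By Lemma \ref{moment} and \eqref{comp},
\[
(q-\varphi)'=\omega''(L)h-a+k(u),\qquad (q-\varphi)(0)=0 .
\]
Therefore $u$ satisfies \eqref{IO} if and only if
\begin{equation}\label{h}
h=\beta\big(a-k(u)\big).
\end{equation}
For any $u\in X(Q_T)$, formula \eqref{h} defines a function $h\in L^p(0,T)$, because $k(u)$ is continuous. With this $h$, the linearity of $S$ shows that \eqref{sol} is the same equation as \eqref{loop}. So the pairs $(h,u)$ that we seek correspond one to one to the solutions $u$ of \eqref{loop}.

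By Lemma \ref{fixed} with $m=|\beta|$, there is at most one such pair, and it remains to check \eqref{small}.
\begin{itemize}
\item[1.] Given $\delta$, take $T_*=1$, $R=4M\delta$ and $T_0=\min\{1,\,K^{-1}(1+R)^{-4}\log2\}$. If $c_0\le\delta$ and $T\le T_0$, the left-hand side of \eqref{small} is at most $4M\delta=R$.
\item[2.] Given $T$, take $T_*=T$, $R=1$ and $\gamma=e^{-16KT}/(2M)$. If $c_0\le\gamma$, the left-hand side of \eqref{small} is at most $1=R$.\qedhere
\end{itemize}
\end{proof}

\section{Internal control}\label{sec5}

\begin{proof}[Proof of Theorem \ref{thmB}]
The function $g_1(t)=(g(t),\omega)$ is continuous, and $|g_1|\ge g_0$. Put
\[
\beta=0,\qquad G=\frac g{g_1},\qquad a=\varphi'-b-\omega''(L)h,\qquad z=S(u_0,h,aG,\widetilde h).
\]
Then $\|G(t)\|\le m:=g_*/g_0$, $a\in L^p(0,T)$ and $\|a\|_{L^1(0,T)}\le Cc_0$. By \eqref{lin}, there is $M=M(L,\omega,T_*,m)>0$ such that $\|z\|_{X(Q_T)}\le Mc_0$.

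Suppose that $u$ solves \eqref{sys} with $f=f_0g$ for some $f_0\in L^1(0,T)$. Lemma \ref{moment} gives $(q-\varphi)'=g_1f_0-a+k(u)$. In view of \eqref{comp}, condition \eqref{IO} holds if and only if
\[
f_0=\frac{a-k(u)}{g_1}.
\]
For any $u\in X(Q_T)$ this formula defines $f_0\in L^p(0,T)$. With this $f_0$ we have $f_0g=aG-k(u)G$, so \eqref{sol} is again the same equation as \eqref{loop}. Hence the pairs $(f_0,u)$ that we seek correspond one to one to the solutions of \eqref{loop}. Lemma \ref{fixed} gives uniqueness. It also gives existence, since \eqref{small} holds with $T_*$, $R$, $T_0$ and $\gamma$ chosen by the formulas at the end of Section \ref{sec4}.
\end{proof}

\end{document}
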